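# Locating least-distant lines by means of a polygon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M\ge 2$ distinct facilities with non-negative weights be given in a normed plane. We look for a line minimizing the sum $f$ or the maximum $g$ of the weighted distances to them. Schöbel proved that some line minimizing $f$ contains two facilities, and that no line minimizing $f$ has more than half of the weight strictly on one side. She also proved that, for $M\ge3$, some line minimizing $g$ is at maximum weighted distance from three facilities, and that for equal weights some such line is parallel to a side of their convex hull.

We give a short, self-contained proof of all four statements, including the existence of optimal lines. In both problems the relevant objective values are distances from the origin to the supporting lines of an explicit polygon. The smallest such distance belongs to a side, because a segment leaving a polygon has to meet a side.

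## 1 Introduction

In line location a straight facility, such as a road or a pipeline, is to be placed close to given sites. The data are distinct points $a_1,\dots,a_M\in\mathbb R^2$, $M\ge2$, called the existing facilities, weights $w_m\ge0$ with sum $W$, and a norm $\gamma$. The distance from a point $x$ to a line $l$ is

$$d(x,l)=\min_{y\in l}\gamma(y-x).$$

We minimize one of two functions over all lines $l$.

Median problem:

$$f(l)=\sum_m w_m\,d(a_m,l).$$

Center problem:

$$g(l)=\max_m w_m\,d(a_m,l).$$

The minimizers are called *median lines* and *center lines*. Our subject is the main theorem of Schöbel [Sch96a, Theorem 3], which describes them for every norm.

Section 2 lists the four statements of that theorem and discusses earlier proofs. Section 3 contains our proof and uses none of the results cited in Section 2. Section 4 draws some consequences for algorithms and for higher dimensions.

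## 2 Results known for special and general distances

The statements are as follows.

**Med1:** Some median line contains at least two facilities.

**Med2:** For every median line, each of the two open half-planes it bounds carries weight at most $W/2$.

**Cen1:** If $M\ge3$, some center line $l$ satisfies $w_m d(a_m,l)=g(l)$ for at least three indices $m$.

**Cen2:** If all weights are equal, some center line is parallel to a side of the convex hull of the facilities. (A segment counts as its own side.)

### 2.1 Euclidean, rectangular and block norm distances

The Euclidean and rectangular cases go back to [Sha78], [MN80], [MN83] and [MT83]. See [KM93] for a survey and [Püt11] for an elementary account of Euclidean and vertical distances. Block norms are treated in [Sch96b].

### 2.2 Arbitrary norms

We know of two methods for general norms.

The first is that of [Sch96a], carried over to hyperplanes in [MS98] and [MS01]. One shows that all distances to a given line can be measured in a common direction, and makes this direction vertical by a linear map. One then invokes the four statements for vertical distance, that is, for $L_1$ and $L_\infty$ regression. These need proofs of their own.

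The second and shorter method writes the distance as a quotient whose denominator is the dual norm of the normal vector [Man99]. The parameter space of lines is divided into polyhedral cells on which the objective is a linear function divided by a convex one. Such a quotient is quasiconcave, and so the search is reduced to the extreme elements of the cells. See Plastria and Carrizosa [PC01] for medians, and [Sch15] for both problems. The papers [PC01] and [PC12] also treat asymmetric distances, which we do not consider.

The proof below needs no regression results, linear programming, cell decomposition or quasiconcavity, and no separate argument for the existence of optimal lines. It uses neither the convexity of the dual norm nor the triangle inequality. Apart from the attainment of the minimum defining $d$, we only use that $\gamma(\lambda x)=|\lambda|\gamma(x)$ and that $\gamma(x)>0$ for $x\ne0$.

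The ingredients have earlier sources.

- Lemma 1 is the usual distance formula, in the weak form of [Sch96a, Lemma 6].
- Lemma 2 is an elementary form of a familiar fact about the inradius and width of a polytope; compare [GK92] and [Jah17].
- The translation argument for Med2 is the classical one.
- The polygon in the proof of Med1 is a zonotope. To our recollection, support functions of zonotopes were already used for the Euclidean median problem by Korneenko and Martini [KM90], which is the closest precursor of that step.
- The elimination of $c$ from (2) below is the classical solution of the weighted center problem on the real line; see [DF74].

Our contribution is to combine these so that one planar observation settles both weighted problems for all norms.

## 3 Locating a line with an arbitrary norm

For $u\ne0$ and $c\in\mathbb R$ write $l(u,c)=\{x: u\cdot x=c\}$, where $u\cdot x$ is the ordinary scalar product. We first scale the normal vectors to suit the norm. Let $U$ be the set of all $u\neq0$ such that

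$$d(x,l(u,c))=|u\cdot x-c|\qquad\text{for all }x\in\mathbb R^2,\ c\in\mathbb R. \tag{1}$$

**Lemma 1** *Every $v\ne0$ has a positive multiple in $U$. In particular, every line is of the form $l(u,c)$ with $u\in U$.*

*Proof:* Let $\kappa=\min\{\gamma(z): v\cdot z=1\}>0$ and $u=\kappa v$. By homogeneity, $\min\{\gamma(z):u\cdot z=\delta\}=|\delta|$ for every real $\delta$. Taking $\delta=c-u\cdot x$ gives (1). q.e.d.

The next lemma is the main step.

**Lemma 2** *Let $S\subset\mathbb R^2$ be finite and non-empty, and suppose that*

$$h(u):=\max_{s\in S}u\cdot s>0\qquad\text{for all }u\in U.$$

*Then $h$ has a minimizer on $U$ for which this maximum is attained at two different points of $S$.*

*Proof:* By the hypothesis and Lemma 1, $S$ lies in no closed half-plane with $0$ on its boundary. So $Q=\operatorname{conv}S$ is a polygon with $0$ in its interior. By (1), $h(u)$ is the distance from $0$ to $l(u,h(u))$, the supporting line of $Q$ with outer normal $u$.

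Given $u\in U$, let $y$ be a point of this line nearest to $0$. As $y$ is not interior to $Q$, the segment from $0$ to $y$ meets a side of $Q$, say in $\lambda y$ with $0<\lambda\le1$. If $u'\in U$ is the outer normal of that side, then

$$h(u')\le\gamma(\lambda y)\le\gamma(y)=h(u).$$

Hence the best of the finitely many outer normals of sides minimizes $h$ on $U$. The ends of the corresponding side are the two required points of $S$. q.e.d.

It remains to choose $S$ for each problem.

**Theorem 1 (Schöbel)** *For every norm, all distinct points $a_1,\dots,a_M$ with $M\geq 2$, and all non-negative weights, the statements* Med1, Med2, Cen1 *and* Cen2 *hold.*

*Proof:*

**Med2:** Suppose that weight $W'>W/2$ lies strictly on one side of $l(u,c)$, where $u\in U$. Move the line towards that side by changing $c$ by a small $\varepsilon>0$. By (1), the facilities on that side come closer by $\varepsilon$ and all others recede by $\varepsilon$. So $f$ changes by $\varepsilon(W-2W')<0$, and the line was not a median line.

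**A trivial case:** Suppose that some line contains all facilities of positive weight. We can choose it to contain at least two facilities. All $M$ weighted distances to it are zero, which gives Med1 and Cen1. For Cen2, either the common weight is positive and the convex hull is a segment of this line, or it is zero and every line is optimal.

In the remaining case we discard the facilities of weight zero. This does not change $f$ or $g$, and for equal weights nothing is discarded. From now on all $w_m$ are positive, and $f$ and $g$ are positive on every line.

**Med1:** For fixed $u\in U$, the function $c\mapsto f(l(u,c))=\sum_m w_m|u\cdot a_m-c|$ is piecewise linear and tends to infinity as $|c|\to\infty$. It therefore attains its minimum at one of its breakpoints $u\cdot a_m$. So we need only consider lines through a facility. It suffices to show, for each facility $p$, that among the lines through $p$ there is a best one containing a second facility. The best of these $M$ lines is then a median line.

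Take

$$S=\Big\{\sum_m\sigma_m w_m(a_m-p)\ :\ \sigma_1,\dots,\sigma_M\in\{-1,1\}\Big\}.$$

Maximizing over each sign separately gives

$$h(u)=\sum_m w_m|u\cdot(a_m-p)|=f\big(l(u,u\cdot p)\big)>0.$$

Thus the minimizer $u$ of Lemma 2 yields a best line through $p$. If this line contained no other facility, then $u\cdot(a_m-p)\ne0$ for all $a_m\ne p$. The maximizing sign of every non-zero summand would be forced, and only one point of $S$ would attain $h(u)$. This contradicts the choice of $u$.

**Cen1:** For $u\in U$ and $r\in\mathbb R$, the inequality $g(l(u,c))\le r$ says, by (1), that

$$u\cdot a_i-\frac r{w_i}\ \le\ c\ \le\ u\cdot a_j+\frac r{w_j}\qquad\text{for all }i,j. \tag{2}$$

Such a $c$ exists if and only if every lower bound is at most every upper bound, that is,

$$u\cdot s_{ij}\le r\quad\text{for all }i,j,\qquad\text{where } s_{ij}=\frac{a_i-a_j}{1/w_i+1/w_j}.$$

Taking $S=\{s_{ij}:1\le i,j\le M\}$ we therefore have

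$$h(u)=\min_c g(l(u,c))>0.$$

Let $u$ be the minimizer of Lemma 2, put $r=h(u)$, and choose $c$ satisfying (2). Then $l=l(u,c)$ is a center line and $g(l)=r$.

Whenever $u\cdot s_{ij}=r$, the two bounds in (2) coincide, so that

$$w_i(u\cdot a_i-c)=r=w_j(c-u\cdot a_j).$$

Thus $a_i$ and $a_j$ are both at maximum weighted distance from $l$, with $a_i$ on the side $u\cdot x>c$ and $a_j$ on the side $u\cdot x<c$. By Lemma 2 this happens for two different pairs $(i,j)$. So at least two such facilities lie on one side of $l$, and at least one lies on the other.

**Cen2:** Let all weights equal $w$, and keep the center line $l$ just found. All facilities lie in the strip $|u\cdot x-c|\le r/w$, and two of them lie on the same boundary line of the strip. That boundary line is parallel to $l$ and contains a side of the convex hull. q.e.d.

## 4 Algorithms and Conclusions

Assume in this section that the weights are positive and the facilities are not collinear.

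The proof is constructive, and its polygons do not depend on the norm. In the median problem the polygon belonging to $p$ is the Minkowski sum of the $M-1$ segments with ends $\pm w_m(a_m-p)$, $a_m\neq p$. Its sides are found by sorting these segments by slope. In the center problem the polygon is the convex hull of at most $M^2$ points. In either case one then selects the side whose line is nearest to the origin.

If arithmetic operations and point-to-line distances cost unit time, this solves both weighted problems in $O(M^2\log M)$ time. The enumerations in [Sch96a] take $O(M^3)$ and $O(M^4)$ time. We do not claim an improvement on later algorithms.

The argument also gives the known hyperplane versions of Med1, Med2 and Cen1 (see [MS01]) for positively weighted facilities that affinely span $\mathbb R^n$. Med2 needs no change. The proof of Lemma 2 now yields a facet, so the maximizing points of $S$ affinely span a hyperplane missing $0$.

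- In the median problem, the differences of these points are linear combinations of those $a_m-p$ with $u\cdot(a_m-p)=0$. These vectors therefore span a space of dimension $n-1$, and the optimal hyperplane found contains $n$ affinely independent facilities.
- In the center problem, the maximizing points $s_{ij}$ span $\mathbb R^n$ linearly. Each is a multiple of the difference of two facilities at maximum weighted distance, so $n+1$ of these facilities are affinely independent.

Cen2 does not extend in this way. The thinnest Euclidean slab containing a regular tetrahedron is parallel to two opposite edges and to no facet.
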